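\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage{enumitem}
\setlist{nosep}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\Sch}{\mathcal{S}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\thor}{t_{\mathrm{hor}}}
\newcommand{\tesc}{t_{\mathrm{esc}}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\arsinh}{arsinh}

\title{Krylov Prediction Horizons \\ from Ritz Spacings and Escape Probabilities}
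\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A Lanczos run of $m$ steps fixes the first $m$ sites of a Jacobi chain and leaves the rest unknown. We ask how accurately any method, not only truncation, can predict the survival amplitude $A(t)$ from these coefficients. Suppose that the spectral measure of the probe is absolutely continuous and determined by its moments; the hoppings may be unbounded and irregular. We prove that for large $m$ the values of $A(t)$ compatible with the coefficients fill a disk of radius
\[
   F_m(t)=\sum_{k\colon\,\theta_{k+1}-\theta_k\ge 2\pi/t}\gamma_k ,
\]
where $\theta_k$ and $\gamma_k$ are the Ritz values and weights. The same quantity is the probability of finding the wave packet beyond the known sites at time $t/2$. Both statements hold uniformly in $t$, up to an additive error and a relative change of $t$ that vanish as $m\to\infty$. For arbitrary spectra and every finite $m$, with no prior bound on the spectrum, we estimate the optimal worst-case error from both sides in terms of the largest time-averaged escape probability among all continuations of the chain. The constants are absolute. The disk law shows that the transport time $\tau_m=\sum_{j<m}1/b_j$ of Matsuura, Kawamura, Salfi, and Iso is asymptotically the exact prediction horizon, at each fixed tolerance $\epsilon\in(0,1)$, for chains with zero diagonal, regularly growing hoppings, and $\tau_m\to\infty$. For the free chain, the ratio of the horizon to $\tau_m$ tends to $1+\pi^2\epsilon^2/32+O(\epsilon^4)$.
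\end{abstract}

\section{Introduction} \label{sec:intro}

The Lanczos recursion converts a Hamiltonian $H$ and a normalized probe $|v_0\rangle$ into a chain with on-site energies $\alpha_j$ and hoppings $b_j$~\cite{Lanczos,VM}. In practice one has only the coefficients with $j<m$, either because the recursion was stopped or because they were learned from an experiment. One then wants to predict the survival amplitude
\begin{equation}
   A(t)=\langle v_0|\e^{-\ii Ht}|v_0\rangle=\int \e^{-\ii tx}\,\dd\mu(x),
\end{equation}
where $\mu$ is the spectral measure of the probe.

The usual prediction is the return amplitude $A_m(t)$ of the chain truncated to $m$ sites. Matsuura, Kawamura, Salfi, and Iso~\cite{MKSI} studied its break time $t_\ast(m;\epsilon)$, the first time at which $|A-A_m|$ exceeds $\epsilon$. For hoppings bounded above and away from zero, they derived from a Lieb--Robinson bound that
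\begin{equation}
   t_\ast(m;\epsilon)\ge\tau_m[1-o(1)],\qquad \tau_m=\sum_{j<m}\frac1{b_j}, \label{eq:tau}
\end{equation}
and they interpreted $\tau_m$ as the predictive horizon of a learned chain. The break time itself can be much longer. In the revised version of their paper they show that the echo in the free chain disperses, so that $t_\ast/\tau_m\to\infty$ at fixed tolerance.

The break time, however, depends on the part of the chain that has not been computed. Someone who holds only the first $m$ coefficients faces a different question. For how long do these coefficients determine $A(t)$, whatever is done with them, and how large is the uncertainty afterwards?

\begin{definition}[Prediction error and horizon] \label{def:horizon}
Let $\MM_m$ be the set of spectral measures $\nu$ that have the given coefficients $\alpha_j,b_j$ for $j<m$, and let $A_\nu(t)=\int\e^{-\ii tx}\dd\nu(x)$. Define
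\begin{equation}
   U_m(t)=\{A_\nu(t)\colon \nu\in\MM_m\},\qquad
   R_m(t)=\inf_{c\in\CC}\ \sup_{\nu\in\MM_m}|A_\nu(t)-c| ,
\end{equation}
and $\thor(m;\epsilon)=\inf\{t\ge0\colon R_m(t)>\epsilon\}$.
\end{definition}

\noindent
Thus $R_m(t)$ is the smallest error that can be guaranteed by any rule whose input is the known coefficients. Truncation, absorbing boundaries, and extrapolated tails are all examples of such rules.

Our main result determines the set $U_m(t)$ asymptotically, for every absolutely continuous $\mu$ that is determined by its moments. Let $\theta_1<\dots<\theta_m$ be the eigenvalues of the truncated chain (the Ritz values), and let $\gamma_k$ be their weights at the probe site. Put
\begin{equation}
   F_m(t)=\sum_{k=1}^{m-1}\gamma_k\,\mathbf 1\{(\theta_{k+1}-\theta_k)\,t\ge2\pi\}. \label{eq:F}
\end{equation}
Then for large $m$ the set $U_m(t)$ is approximately a disk centered at $A(t)$, and
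\begin{equation}
   R_m(t)\simeq F_m(t)\simeq P_m(t/2). \label{eq:main}
\end{equation}
Here $P_m(s)$ is the probability that the wave packet lies beyond the first $m$ sites at time $s$. The symbol $\simeq$ allows a vanishing additive error and a vanishing relative change of $t$; Theorem~\ref{thm:disk} is the precise statement. The first relation computes the optimal error from the Lanczos output alone. The second says that the part of the wave packet which has left by half time can be sent back with any phase.

Our second result, Theorem~\ref{thm:finite}, needs no spectral assumption and holds at every $m$. It bounds $R_m(t)$ from above and below in terms of the largest time-averaged escape probability among all continuations. In particular, an early escape always produces an uncertainty in the amplitude. This is a converse to the round-trip argument of~\cite{MKSI}.

\paragraph{Relation to previous work.}
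Error bounds for Krylov propagation~\cite{HL}, the echo picture of Ruffinelli et al.~\cite{Ruffinelli}, and the light cones of~\cite{MKSI,QKL,MMCM} give windows in which truncation is safe or the boundary has not been reached. They do not exclude a better predictor. In the other direction, the recursion method replaces the unknown tail by a model~\cite{VM}, and its accuracy has been analyzed under smoothness assumptions on the coefficients or the spectral density~\cite{Pinna,Lunt}. Our results locate the time after which some extra assumption of this kind becomes indispensable.

Knowing $m$ Lanczos steps is equivalent to knowing the moments of $\mu$ up to order $2m$, so Definition~\ref{def:horizon} is an extremal moment problem. The corresponding problems for the resolvent and the distribution function are solved by the Weyl disks and the Chebyshev--Markov--Stieltjes inequalities~\cite{Akhiezer}. Moment bounds on correlation functions go back to Platz and Gordon~\cite{PlatzGordon}; see also~\cite{Andrews}. We know of no earlier asymptotic determination of the optimal error when $t$ grows with $m$.

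Several of our tools are borrowed. Duality between moment constraints and polynomial majorants is classical~\cite{Isii}, as is the use of Poisson summation to bound band-limited majorants~\cite{Vaaler}. Controlling time-averaged wave packets through resolvents and an energy-dependent scale follows Killip, Kiselev, and Last~\cite{KKL}. Rescaling polynomials to entire functions of exponential type follows Lubinsky~\cite{Lubinsky}. The one deep input to Theorem~\ref{thm:disk} is the universality theorem of Eichinger, Luki\'c, and Simanek~\cite{ELS}, which is the reason that no regularity of the chain is needed.

Section~\ref{sec:jacobi} sets up the notation. Section~\ref{sec:disk} states the disk law, and Section~\ref{sec:roundtrip} states the finite-$m$ bounds. Section~\ref{sec:examples} computes the horizon for several classes of chains and compares it with $\tau_m$. Sections~\ref{sec:discussion} and~\ref{sec:conclusion} discuss the consequences. The proofs of the theorems are in the appendices.

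\section{Jacobi chain, continuations, and local return time} \label{sec:jacobi}

Throughout, $\mu$ is a probability measure on $\R$ with infinite support and finite moments of all orders. Its orthonormal polynomials satisfy
\begin{equation}
   xp_j=b_{j-1}p_{j-1}+\alpha_jp_j+b_jp_{j+1},\qquad p_0=1,\quad p_{-1}=0,
\end{equation}
and $p_j\in L^2(\mu)$ represents the chain site $|j\rangle$. Every finite list of real $\alpha_j$ and positive $b_j$ arises from some such $\mu$. We call $\mu$ \emph{determinate} if no other measure has the same moments. The Carleman condition $\tau_m\to\infty$ is sufficient for this~\cite{Akhiezer}.

We also allow prior knowledge of the spectral range. Let $I$ be either $\R$ or a fixed compact interval containing the support of $\mu$. From now on, $\MM_m$ is the set of probability measures on $I$ whose moments agree with those of $\mu$ up to order $2m$. We call its elements \emph{continuations}. The sets $\MM_m$ and $U_m(t)$ are convex. By Richter's theorem~\cite{Schmudgen}, each point of $U_m(t)$ is attained by a measure with at most $2m+3$ atoms. Admitting only finite-dimensional Hamiltonians would therefore give the same $R_m(t)$.

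Let $\Pi_n$ be the complex polynomials of degree at most $n$, with $\Pi_{-1}=\{0\}$. For $\nu\in\MM_m$, the known sites span $\Pi_{m-1}\subset L^2(\nu)$. The escape probability is
\begin{equation}
   P_m^\nu(s)=\dist_{L^2(\nu)}\big(\e^{-\ii sx},\Pi_{m-1}\big)^2,\qquad
   P_m(s)\coloneqq P_m^\mu(s)=1-\sum_{j<m}|\langle j|\e^{-\ii sH}|0\rangle|^2 .
\end{equation}

Finally, we attach a return time to each energy by setting
\begin{equation}
   T_m(E)=\frac{2\pi}{\theta_{k+1}-\theta_k}\quad\text{for }E\in(\theta_k,\theta_{k+1}],
\end{equation}
and $T_m(E)=0$ outside $(\theta_1,\theta_m]$. Its distribution function is $\Phi_m(t)=\mu\{E\colon T_m(E)\le t\}$. Write $K_m(z)=\sum_{j<m}|p_j(z)|^2$. If $\mu$ is determinate and $\dd\mu=w\,\dd x$, then
\begin{equation}
   \frac{T_m(E)}{2\pi w(E)K_m(E)}\to1\quad\text{for $\mu$-almost every }E,\qquad
   \sup_{t\ge0}|F_m(t)-\Phi_m(t)|\to0 ; \label{eq:TK}
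\end{equation}
see Appendix~\ref{app:input}.

\section{Disk law for absolutely continuous spectra} \label{sec:disk}

This section gives the precise form of~\eqref{eq:main}.

\begin{theorem}[Disk law] \label{thm:disk}
Let $\mu$ be absolutely continuous and determinate, and let $I$ be $\R$ or a compact interval containing its support. For each $\delta\in(0,1)$ there is $m_0=m_0(\mu,I,\delta)$ with the following property. For all $m\ge m_0$ and all $t\ge0$, with
\begin{equation}
   r_\pm=F_m\big((1\pm\delta)t\big)\pm\delta ,
\end{equation}
we have
\begin{equation}
   \{c\colon|c-A(t)|<r_-\}\ \subset\ U_m(t)\ \subset\ \{c\colon|c-A(t)|\le r_+\}, \label{eq:disk}
\end{equation}
and
\begin{equation}
   r_-\le R_m(t)\le r_+,\qquad r_-\le P_m(t/2)\le r_+ . \label{eq:sandwich}
\end{equation}
\end{theorem}

\noindent
The radii do not involve $I$, so a bound on $\|H\|$ does not improve the prediction at leading order. By~\eqref{eq:TK}, the horizon is the $\epsilon$-quantile of the return time $T_m(E)$ under $\mu$, up to the margins set by $\delta$.

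The proof is in Appendix~\ref{app:disk}. The picture behind it is a sampling theorem at each energy. Near $E$, the known moments fix the Fourier components of the spectral measure at times below $T_m(E)$. Energies with $T_m(E)>t$ therefore cause no uncertainty. Where $T_m(E)<t$, a lattice of spacing $2\pi/t$ is finer than the Ritz values. Weight placed on that lattice contributes coherently to $A(t)$, and the offset of the lattice selects the phase.

We do not construct such a measure directly, since its moments would have to match exactly. We show instead that no polynomial inequality can rule it out. A polynomial of degree $2m$ that lies above $\cos(tx+\vartheta)$ and has bounded mean behaves, near most energies, like a function of bandwidth at most $T_m(E)$. If $T_m(E)<t$, its local mean can be computed by sampling at the crests of the cosine, and is therefore at least one.

\section{Round-trip control of the prediction error for arbitrary spectra} \label{sec:roundtrip}

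For a general spectrum, the true chain may confine the wave packet while another continuation lets it out. The relevant quantity is then the largest time-averaged escape probability,
\begin{equation}
   Q_m(\eta)=\sup_{\nu\in\MM_m}\ 2\eta\int_0^\infty\e^{-2\eta s}P_m^\nu(s)\,\dd s,\qquad\eta>0 .
\end{equation}

\begin{theorem}[Two-sided round-trip bound] \label{thm:finite}
Let $I=\R$. For every $m\ge1$, all real $\alpha_0,\dots,\alpha_{m-1}$, all positive $b_0,\dots,b_{m-1}$, and all $t\ge0$ and $\eta>0$,
\begin{equation}
   \tfrac12\,Q_m(\eta)-\tfrac32\,\e^{-\eta t}\ \le\ R_m(t)\ \le\ 4\sqrt{\e^{\eta t}\,Q_m(\eta)} . \label{eq:finite}
\end{equation}
\end{theorem}

\noindent
The two bounds change character at the same time. Write $Q_m(\eta)=\e^{-\kappa}$ and $\tesc=\kappa/(2\eta)$. With this normalization, a packet that leaves all at once at time $s_0$ would have $\tesc=s_0$. Then~\eqref{eq:finite} gives, for every $\delta\in(0,1)$,
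\begin{equation}
   \thor\big(m;4\e^{-\delta\kappa/2}\big)\ge2(1-\delta)\,\tesc,\qquad
   \thor\big(m;\tfrac14\e^{-\kappa}\big)\le2\Big(1+\frac2\kappa\Big)\tesc .
\end{equation}
For large $\kappa$, the round-trip factor of two is thus sharp for every chain, provided that the tolerance may change by a power between the two inequalities.

The light cone enters as an estimate of $Q_m$. The next bound is a counterpart of the Agmon-type bound in~\cite{MKSI}.

\begin{proposition}[Light cone for the horizon] \label{prop:cone}
For all $m\ge1$ and $\eta>0$,
\begin{equation}
   Q_m(\eta)\le\exp\Big(-\sum_{j<m-1}\arsinh\frac{\eta}{b_j}\Big). \label{eq:cone}
\end{equation}
If $\inf_jb_j>0$ and $\tau_m\to\infty$, then $\liminf_m\thor(m;\epsilon)/\tau_m\ge1$ for each $\epsilon>0$.
\end{proposition}

\noindent
Both results are proved in Appendix~\ref{app:finite}. The upper bound in~\eqref{eq:finite} uses the fact that the average of two continuations is again a continuation. The lower bound compares the growth of $\cos tz$ off the real axis with the growth that the escape probability permits for polynomials.

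\section{Transport time and spectral capture} \label{sec:examples}

\subsection{When the transport time is the horizon}

By Theorem~\ref{thm:disk} and~\eqref{eq:TK}, known asymptotics of $K_m$ translate into exact horizons.

\begin{corollary} \label{cor:examples}
Fix $\epsilon\in(0,1)$.
\begin{enumerate}[label=(\roman*)]
\item \emph{Regularly growing hoppings.} Suppose that $b_j\to\infty$, $\tau_m\to\infty$, $b_{j-1}/b_j\to1$, and $\alpha_j/b_j\to2\lambda$ with $|\lambda|<1$. Suppose also that the sequences $1/b_j$, $b_{j-1}/b_j$, and $\alpha_j/b_j$ have bounded variation. Then
\begin{equation}
   \frac{\thor(m;\epsilon)}{\tau_m}\to\frac1{\sqrt{1-\lambda^2}} .
\end{equation}
\item \emph{Finitely many bands.} Suppose that $\dd\mu=w\,\dd x$ is supported on a finite union $\Sigma$ of nondegenerate compact intervals, with $w>0$ almost everywhere on $\Sigma$. Let $\omega_\Sigma$ be the equilibrium density of $\Sigma$. Then for every $s\ge0$,
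\begin{equation}
   R_m(sm)\to\mu\{E\colon2\pi\omega_\Sigma(E)\le s\}, \label{eq:bands}
\end{equation}
and $\thor(m;\epsilon)/m$ tends to the unique $s$ at which the right-hand side equals $\epsilon$.
\end{enumerate}
\end{corollary}

\begin{proof}
Under the hypotheses of (i), $\mu$ is absolutely continuous~\cite{JM}, and $wK_m/\tau_m\to(2\pi\sqrt{1-\lambda^2})^{-1}$ pointwise on $\R$~\cite[Theorem~1.2, with $N=r=1$]{ST}. Hence $T_m/\tau_m\to(1-\lambda^2)^{-1/2}$ $\mu$-almost everywhere. Under the hypotheses of (ii), $wK_m/m\to\omega_\Sigma$ in $L^1$ on each band~\cite[Theorems~5.1 and~6.1]{Simon}. Hence $T_m/m\to2\pi\omega_\Sigma$ in $\mu$-measure. The density $\omega_\Sigma$ is real analytic inside each band and diverges at the edges. The right-hand side of~\eqref{eq:bands} is therefore continuous, and it increases strictly to $1$ once it is positive. In both cases the claim now follows from Theorem~\ref{thm:disk} and~\eqref{eq:TK} by letting $\delta\to0$.
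\end{proof}

In case (i) with zero diagonal the transition is abrupt. The error tends to $0$ before $(1-\delta)\tau_m$. After $(1+\delta)\tau_m$ it tends to $1$, which is also the guarantee obtained by ignoring the data and predicting zero.

For the free chain, with $\alpha_j=0$ and $b_j=b$, we have $w=\sqrt{4b^2-E^2}/(2\pi b^2)$ and $\omega_\Sigma=1/(\pi\sqrt{4b^2-E^2})$. Equation~\eqref{eq:bands} gives $R_m(s\tau_m)\to0$ for $s\le1$, and
\begin{equation}
   R_m(s\tau_m)\to\frac2\pi\left(\arccos\frac1s+\frac{\sqrt{s^2-1}}{s^2}\right)\qquad(s\ge1).
\end{equation}
If $\psi\in(0,\pi/2)$ solves $2\psi+\sin2\psi=\pi\epsilon$, it follows that
\begin{equation}
   \lim_{m\to\infty}\frac{\thor(m;\epsilon)}{\tau_m}=\frac1{\cos\psi}=1+\frac{\pi^2\epsilon^2}{32}+O(\epsilon^4).
\end{equation}
The slope-one law, which fails for the break time of this chain at fixed tolerance, thus holds for its horizon up to a correction of order $\epsilon^2$.

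Gaps can separate the horizon from $\tau_m$ even at small tolerance. Take $\alpha_j=0$, $b_{2j}=b$, and $b_{2j+1}=b'$ with $b>b'$. This chain has no edge state and falls under case (ii), with
\begin{equation}
   \omega_\Sigma(E)=\frac{|E|}{\pi\sqrt{(E^2-(b-b')^2)((b+b')^2-E^2)}},\qquad 2\pi\min_\Sigma\omega_\Sigma=\frac1{b'} .
\end{equation}
Hence $\lim_{\epsilon\to0}\lim_{m\to\infty}\thor/\tau_m=2b/(b+b')>1$.

\subsection{Spectral capture}

When the probe is concentrated on a few spectral lines, the truncation can stay accurate for a very long time. The coefficients alone never certify this for all times, unless the recursion has terminated.

\begin{corollary} \label{cor:capture}
For fixed $m$ and any spectral type of $\mu$, we have $R_m(t)\to1$ as $t\to\infty$. In particular, $\thor(m;\epsilon)$ is finite for $\epsilon<1$.
\end{corollary}

\noindent
The proof is at the end of Appendix~\ref{app:disk}. This corollary also shows that absolute continuity cannot simply be dropped from Theorem~\ref{thm:disk}. If $\mu$ is determinate and pure point, the orbit $\{\e^{-\ii sx}\}$ is precompact in $L^2(\mu)$, so $\sup_sP_m(s)\to0$. Then $R_m(t)$ and $P_m(t/2)$ are far apart at late times.

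\section{Consequences for Krylov simulation and Hamiltonian learning} \label{sec:discussion}

The stopping rule proposed in~\cite{MKSI} is to continue the recursion until $\tau_m$ reaches the target time $T$. For the chains of Corollary~\ref{cor:examples}(i) with $\lambda=0$, the condition $\tau_m\ge T[1-o(1)]$ is also necessary for a guaranteed prediction by any method. For example, let $\alpha_j=0$. If $b_j=(j+1)^p$ with $0<p<1$, the smallest sufficient $m$ is asymptotic to $((1-p)T)^{1/(1-p)}$. If $b_j=\beta(j+1)$, the growth expected for operator dynamics in chaotic systems~\cite{Parker}, it is $\e^{\beta T(1+o(1))}$. For other chains covered by Theorem~\ref{thm:disk}, the corresponding rule is to continue until $F_m(T)\le\epsilon$. This requires only the diagonalization of the $m\times m$ block.

Truncation is always within a factor of two of the best predictor when $I=\R$. Indeed, appending one site and sending its energy to infinity shows that $A_m(t)$ lies in the closure of $U_m(t)$. Therefore
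\begin{equation}
   R_m(t)\le\sup_{\nu\in\MM_m}|A_\nu(t)-A_m(t)|\le2R_m(t).
\end{equation}
For a learned chain, this means that no post-processing of the coefficients can reduce the worst-case error by more than half. Larger gains must come from further information, such as locality of $H$ or smoothness of the unknown coefficients. Our lower bounds do not apply to classes restricted in these ways.

Two further limitations should be noted. The coefficients are assumed to be exact. Also, Theorem~\ref{thm:disk} gives no rate for $m_0$, so $F_m$ is an asymptotic formula and not a certificate at a given $m$. Such a certificate is provided by~\eqref{eq:finite} together with~\eqref{eq:cone}.

\section{Conclusion} \label{sec:conclusion}

We have asked how much a finite set of Lanczos coefficients says about the survival amplitude at a given time. For a determinate, absolutely continuous spectral measure, the compatible amplitudes asymptotically fill a disk. Its radius is the weight of the Ritz values whose spacing is at least $2\pi/t$, and it matches the escape probability at half time. For arbitrary spectra, a two-sided inequality relates the optimal error to escape in the most transmitting continuation. The transport time, introduced as a sufficient window for one approximation, is the actual limit of prediction for regularly growing chains with zero diagonal.

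\appendix

\section{Duality and polynomial growth} \label{app:tools}

Both theorems use the following two lemmas. The first is classical~\cite{Isii}, and we include its short proof.

\begin{lemma} \label{lem:dual}
Let $h$ be a bounded continuous real function on $I$. There is a real $L\in\Pi_{2m}$ with $L\ge h$ on $I$ and $\int L\,\dd\mu=\sup_{\nu\in\MM_m}\int h\,\dd\nu$.
\end{lemma}

\begin{proof}
Let $\mathcal C\subset\R^{2m}$ be the convex set of moment vectors, of orders $1$ to $2m$, of probability measures on $I$. The vector of $\mu$ is an interior point. Otherwise a supporting hyperplane would give a nonzero polynomial that is nonnegative on $I$ and has zero $\mu$-integral, which is impossible because $\mu$ has infinite support. The supremum of $\int h\,\dd\nu$ at a given moment vector is a bounded concave function on $\mathcal C$. It therefore has an affine majorant that touches it at the vector of $\mu$. Let $L(x)$ be the value of this majorant at $(x,x^2,\dots,x^{2m})$. Testing with point masses gives $L\ge h$.
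\end{proof}

For $\nu\in\MM_n$ and $z=E+\ii\eta$ with $\eta>0$, define the escape density
\begin{equation}
   \varphi_n^\nu(z)=\frac\eta\pi\,\dist_{L^2(\nu)}\Big(\frac1{x-z},\Pi_{n-1}\Big)^2 .
\end{equation}
Write $G_\sigma(z)=\int(x-z)^{-1}\dd\sigma(x)$ for a finite complex measure $\sigma$, and let $u_j=G_{p_j\nu}(z)$. Then
\begin{equation}
   \pi\varphi_n^\nu(z)=\im G_\nu(z)-\eta\sum_{j<n}|u_j|^2 . \label{eq:phiu}
\end{equation}
Since $(x-z)^{-1}=\ii\int_0^\infty\e^{\ii sz}\e^{-\ii sx}\dd s$, Plancherel's theorem gives
\begin{equation}
   \int\varphi_n^\nu(E+\ii\eta)\,\dd E=2\eta\int_0^\infty\e^{-2\eta s}P_n^\nu(s)\,\dd s . \label{eq:plancherel}
\end{equation}

\begin{lemma} \label{lem:growth}
Let $\nu\in\MM_n$, $z=E+\ii\eta$, and $f\in\Pi_n$. For all real $y$ with $|y|\le\eta$,
\begin{equation}
   |f(E+\ii y)|^2\,\varphi_n^\nu(z)\le\frac\eta\pi\int\frac{|f(x)|^2}{|x-z|^2}\,\dd\nu(x). \label{eq:growth}
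\end{equation}
Consequently, if $N\in\Pi_{2n}$ is nonnegative on $\R$, then
\begin{equation}
   \int|f(z)|^2\varphi_n^\nu(z)\,\dd E\le\int|f|^2\dd\nu,\qquad
   \int|N(z)|\,\varphi_n^\nu(z)\,\dd E\le\int N\,\dd\nu . \label{eq:growthint}
\end{equation}
\end{lemma}

\begin{proof}
Let $f^\sharp$ be obtained from $f$ by reflecting its zeros in the upper half-plane across the real axis. Then $|f^\sharp|=|f|$ on $\R$, and a comparison of the linear factors gives $|f(E+\ii y)|\le|f^\sharp(z)|$. The functions $f^\sharp(z)/(x-z)$ and $f^\sharp(x)/(x-z)$ differ by an element of $\Pi_{n-1}$. The distance from the first to $\Pi_{n-1}$ is thus at most the norm of the second, which proves~\eqref{eq:growth}. Integration over $E$ gives the first inequality in~\eqref{eq:growthint}. For the second, factor $N(z)=f(z)\overline{f(\bar z)}$ with $f\in\Pi_n$ and use~\eqref{eq:growth} with $y=\pm\eta$.
\end{proof}

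\section{Proof of the disk law} \label{app:disk}

In this appendix $\dd\mu=w\,\dd x$ is determinate. We call $E$ \emph{regular} if it is an interior point of $I$ and a Lebesgue point of $w$, if $w(E)>0$, and if $G_\mu$ has a finite nontangential limit $g$ at $E$. Then $\im g=\pi w(E)$. By the theorems of Lebesgue and Fatou, $\mu$-almost every point is regular. Since $\mu$ is determinate and has no atoms, $K_n(E)\to\infty$ for all real $E$~\cite{Akhiezer}.

\subsection{Input from universality} \label{app:input}

Let $q_j(z)=\int(p_j(x)-p_j(z))(x-z)^{-1}\dd\mu(x)$ be the polynomials of the second kind, and set
\begin{equation}
   \mathbf K_n(z)=\sum_{j<n}\begin{pmatrix}\overline{p_j(z)}\\ \overline{q_j(z)}\end{pmatrix}\begin{pmatrix}p_j(z)&q_j(z)\end{pmatrix}.
\end{equation}
We use the following result of Eichinger, Luki\'c, and Simanek~\cite{ELS}. At a regular point $E$, with $T_n=T_n(E)$,
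\begin{equation}
   \frac{T_n}{2\pi w(E)K_n(E)}\to1, \label{eq:clock}
\end{equation}
and, locally uniformly in $\xi\in\CC$ with $y=\im\xi$,
\begin{equation}
   \frac{\mathbf K_n(E+\xi/T_n)}{K_n(E)}\to
   \frac{\sinh y}{y}\begin{pmatrix}1&-\re g\\-\re g&|g|^2\end{pmatrix}
   +\frac{\cosh y-1}{y}\begin{pmatrix}0&-\ii\im g\\ \ii\im g&0\end{pmatrix}. \label{eq:ELS}
\end{equation}
Equation~\eqref{eq:clock} is their Theorem~1.2 in the form~(1.8), and it is the first half of~\eqref{eq:TK}. Equation~\eqref{eq:ELS} is the diagonal case of their Theorem~1.5, with the scale converted by their~(1.16) and by~\eqref{eq:clock}.

\begin{lemma} \label{lem:input}
Let $E$ be regular and $z_n=E+\xi/T_n$. Then $T_n\to\infty$ and $T_{n+1}/T_n\to1$. Locally uniformly in the half-plane $y>0$,
\begin{equation}
   (\im z_n)K_n(z_n)\to\frac{\sinh y}{2\pi w(E)},\qquad\varphi_n^\mu(z_n)\to w(E)\,\e^{-y}. \label{eq:local}
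\end{equation}
Moreover, $\sup_t|F_m(t)-\Phi_m(t)|\to0$.
\end{lemma}

\begin{proof}
Equation~\eqref{eq:clock} gives $T_n\to\infty$. The matrices $\mathbf K_{n+1}(E)$ and $\mathbf K_n(E)$ differ by rank one, so their quadratic forms agree on some unit vector. After division by $K_{n+1}(E)$ and $K_n(E)$ respectively, they tend to the same positive definite matrix. Hence $K_{n+1}(E)/K_n(E)\to1$, and so $T_{n+1}/T_n\to1$.

The first limit in~\eqref{eq:local} follows from the upper left entry of~\eqref{eq:ELS}. For the second, note that $u_j=G_\mu(z)p_j(z)+q_j(z)$. Thus $\sum_{j<n}|u_j|^2$ is the quadratic form of $\mathbf K_n(z_n)$ at the vector $(G_\mu(z_n),1)$, which tends to $(g,1)$. The quadratic form of the right-hand side of~\eqref{eq:ELS} at $(g,1)$ is $2(\im g)^2(1-\e^{-y})/y$. Since $(\im z_n)K_n(E)\to y/(2\im g)$, Eq.~\eqref{eq:phiu} gives $\pi\varphi_n^\mu(z_n)\to\e^{-y}\im g$.

Finally, let $w_m$ equal $\gamma_k/(\theta_{k+1}-\theta_k)$ on $(\theta_k,\theta_{k+1}]$, and $0$ outside $(\theta_1,\theta_m]$. The Ritz weights are $\gamma_k=1/K_m(\theta_k)$. If $E$ lies in the $k$th gap, then $|\theta_k-E|\le2\pi/T_m(E)$. So~\eqref{eq:clock} and~\eqref{eq:ELS} give $w_m(E)\to w(E)$ at regular points. As $\int w_m\le1$, dominated convergence yields $\int|w-w_m|\le2\int(w-w_m)_+\to0$. The last claim follows because $F_m(t)=\int_{\{T_m\le t\}}w_m$.
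\end{proof}

\subsection{Bandwidth at a single energy}

For $t>0$, a bounded continuous function $\phi(u)$, and a finite complex measure $\sigma$, write
\begin{equation}
   [\phi,\sigma](E)=t\int\phi\big(t(x-E)\big)\,\dd\sigma(x).
\end{equation}
Let $\ell(u)=(1+u^2)^{-1}$. Let $\Sch_a$ be the set of Schwartz functions whose Fourier transform $\int\phi(u)\e^{-\ii ku}\dd u$ has compact support in $(-a,a)$. By the Paley--Wiener theorem, these are exactly the entire functions that satisfy
\begin{equation}
   |\phi(\xi)|\le C_M(1+|\xi|)^{-M}\e^{a_0|\im\xi|}\quad\text{for some $a_0<a$ and every $M$}. \label{eq:PW}
\end{equation}
For real $u$ and $|\im\xi|\ge1$ we have $|u-\ii|\le(2+|\xi|)|u-\xi|$. With $z=E+\xi/t$, this gives, for $\sigma\ge0$,
\begin{equation}
   |\im z|\int\frac{\dd\sigma(x)}{|x-z|^2}\le|\im\xi|\,(2+|\xi|)^2\,[\ell,\sigma](E). \label{eq:harnack}
\end{equation}

In the next lemma, $t$ runs through a sequence tending to infinity. The objects $m,\nu,r,f$ may vary along the sequence, and we suppress its index.

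\begin{lemma} \label{lem:band}
Let $E$ be regular and $a>0$.
\begin{enumerate}[label=(\alph*)]
\item Suppose that $T_m(E)\ge at$. If $\nu\in\MM_m$ and $[\ell,\nu](E)$ is bounded, then $[\phi,\nu-\mu](E)\to0$ for each $\phi\in\Sch_a$.
\item Suppose that $T_m(E)\ge at$. If $r\in L^2(\mu)$ is orthogonal to $\Pi_{m-1}$ and $[\ell,|r|^2\mu](E)$ is bounded, then $[\phi,r\mu](E)\to0$ for each $\phi\in\Sch_{a/2}$.
\item Suppose that $T_m(E)\le at$. If $f\in\Pi_{m+1}$ and $[\ell,|f|^2\mu](E)$ is bounded, then a subsequence of $f(E+\xi/t)$ converges locally uniformly to an entire function $\tilde f$ with
\begin{equation}
   |\tilde f(\xi)|\le C(1+|\xi|)^2\,\e^{a|\im\xi|/2}. \label{eq:type}
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) and (b). Let $\sigma=\nu-\mu$ and $a'=a$ in case (a), and let $\sigma=r\mu$ and $a'=a/2$ in case (b). Since $[\ell,\mu](E)=\im G_\mu(E+\ii/t)$ is bounded, so is $[\ell,|\sigma|](E)$. Let $n$ be the smallest index with $T_n(E)\ge at$. Then $n\le m$, $n\to\infty$, and $T_n(E)/t\to a$ by Lemma~\ref{lem:input}.

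Fix $\xi$ with $|\im\xi|\ge1$, and put $z=E+\xi/t$ and $\eta=|\im z|$. The polynomial $h=\sum_{j<n}\overline{p_j(z)}\,p_j$ satisfies $h(z)=\int|h|^2\dd\mu=K_n(z)$. In case (a), $\sigma$ annihilates the polynomial $(h(x)^2-h(z)^2)/(x-z)$, and $\int|h|^2\dd\nu=K_n(z)$. Hence
\begin{equation}
   |G_\sigma(z)|=\frac1{K_n(z)^2}\left|\int\frac{h^2\,\dd\sigma}{x-z}\right|\le\frac2{\eta K_n(z)} .
\end{equation}
In case (b), $\sigma$ annihilates $(h(x)-h(z))/(x-z)$, and the Cauchy--Schwarz inequality gives
\begin{equation}
   |G_\sigma(z)|^2=\frac1{K_n(z)^2}\left|\int\frac{hr\,\dd\mu}{x-z}\right|^2\le\frac1{\eta K_n(z)}\;\eta\int\frac{|r|^2\dd\mu}{|x-z|^2}.
\end{equation}
By~\eqref{eq:local} and $K_n(\bar z)=K_n(z)$, we have $\eta K_n(z)\to\sinh(a|\im\xi|)/(2\pi w(E))$. Using~\eqref{eq:harnack} in case (b), we obtain in both cases
\begin{equation}
   \limsup|G_\sigma(E+\xi/t)|\le C(1+|\xi|)^2\e^{-a'|\im\xi|}, \label{eq:decay}
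\end{equation}
with $C$ independent of $\xi$. We also have
\begin{equation}
   |G_\sigma(E+\xi/t)-G_\sigma(E+\ii/t)|\le(2+|\xi|)^2[\ell,|\sigma|](E).
\end{equation}
Together with~\eqref{eq:decay} at $\xi=\ii$, this bounds $|G_\sigma(E+\xi/t)|$ by $C(1+|\xi|)^2$ along the whole sequence. For $\phi\in\Sch_{a'}$ and $Y\ge1$, Cauchy's formula gives
\begin{equation}
   [\phi,\sigma](E)=\frac1{2\pi\ii}\left(\int_{\R+\ii Y}-\int_{\R-\ii Y}\right)\phi(\xi)\,G_\sigma(E+\xi/t)\,\dd\xi .
\end{equation}
The uniform bound allows us to apply Fatou's lemma. By~\eqref{eq:PW} and~\eqref{eq:decay}, we get $\limsup|[\phi,\sigma](E)|\le C\e^{-(a'-a_0)Y}$ with $a_0<a'$. Now let $Y\to\infty$.

(c) Let $n-1$ be the largest index with $T_{n-1}(E)\le at$. Then $n\ge m+1$, $n\to\infty$, and $T_n(E)/t\to a$. Given $\xi\in\CC$, put $\xi'=\re\xi+\ii(|\im\xi|+1)$. Lemma~\ref{lem:growth} and~\eqref{eq:harnack} give
\begin{equation}
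   |f(E+\xi/t)|^2\le\frac{(3+|\xi|)^3\,[\ell,|f|^2\mu](E)}{\pi\varphi_n^\mu(E+\xi'/t)} .
\end{equation}
By~\eqref{eq:local}, the denominator tends to $\pi w(E)\e^{-a(|\im\xi|+1)}$, locally uniformly in $\xi$. Montel's theorem gives the subsequence, and its limit obeys~\eqref{eq:type}.
\end{proof}

\subsection{Integration over energies}

\begin{proposition} \label{prop:large}
For all $\delta,\varepsilon\in(0,1)$ there is $t_0$ such that, for all $t\ge t_0$, $m\ge1$, and $\vartheta\in\R$,
\begin{align}
   \max\Big\{\sup_{\nu\in\MM_m}|A_\nu(t)|,\ P_m(t/2)\Big\}&\le\Phi_m\big((1+\delta)t\big)+\varepsilon, \label{eq:upper}\\
   \min\Big\{\sup_{\nu\in\MM_m}\re\big(\e^{-\ii\vartheta}A_\nu(t)\big),\ P_m(t/2)\Big\}&\ge\Phi_m\big((1-\delta)t\big)-\varepsilon. \label{eq:lower}
\end{align}
\end{proposition}

\begin{proof}
It is enough to show that the bounds hold eventually along any sequence $t\to\infty$, with $m$, $\vartheta$, and $\nu\in\MM_m$ varying arbitrarily. Decompose $\e^{-\ii tx/2}=f+r$ in $L^2(\mu)$, with $f\in\Pi_{m-1}$ and $r\perp\Pi_{m-1}$. Writing $P=P_m(t/2)$, we have
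\begin{equation}
   P=\int|r|^2\dd\mu=\int\e^{\ii tx/2}r\,\dd\mu,\qquad 1-P=\int|f|^2\dd\mu=\int\e^{\ii tx/2}f\,\dd\mu . \label{eq:fr}
\end{equation}
By Lemma~\ref{lem:dual} there is a real $N\in\Pi_{2m}$ with
\begin{equation}
   N\ge1+\cos(tx+\vartheta)\ \text{ on }I,\qquad
   \int N\,\dd\mu=1+\sup_{\nu'\in\MM_m}\re\big(\e^{-\ii\vartheta}A_{\nu'}(t)\big)\le2 . \label{eq:N}
\end{equation}

The positive measure $\rho=\nu+(1+N+|f|^2+|r|^2)\mu$ has mass at most $5$. By Markov's inequality, the set $\{[\ell,\rho]>\Lambda\}$ has Lebesgue measure at most $5\pi/\Lambda$. Let $\Gamma$ be the set of regular $E\in[-\Lambda,\Lambda]$ with $[\ell,\rho](E)\le\Lambda$. Since $\mu$ is absolutely continuous, we can fix $\Lambda$ so that $\mu(\Gamma)\ge1-\varepsilon/2$ along the whole sequence. Put
\begin{equation}
   B=\Gamma\cap\{T_m>(1+\delta)t\},\qquad S=\Gamma\cap\{T_m\le(1-\delta)t\}.
\end{equation}
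Then
\begin{equation}
   1-\mu(B)\le\Phi_m((1+\delta)t)+\varepsilon/2,\qquad\mu(S)\ge\Phi_m((1-\delta)t)-\varepsilon/2. \label{eq:BS}
\end{equation}

Fix $\chi\in\Sch_{\delta/2}$ with $\chi\ge0$ and $\int\chi=1$, and abbreviate $\langle\sigma\rangle=[\chi,\sigma]$. We have $\int\langle\sigma\rangle\,\dd E=\sigma(\R)$, and for real $c$,
\begin{equation}
   \langle\e^{\ii ctx}\sigma\rangle(E)=\e^{\ii ctE}\,[\e^{\ii cu}\chi,\sigma](E).
\end{equation}
Continuity of translations in $L^1$ gives $[\phi,\mu]\to w\int\phi$ in $L^1(\R)$ for every Schwartz function $\phi$. Since $\int\e^{\pm\ii u}\chi=0$, it follows that
\begin{equation}
   \langle\mu\rangle\to w,\qquad\langle\e^{\pm\ii tx}\mu\rangle\to0\qquad\text{in }L^1(\R). \label{eq:L1}
\end{equation}

The sets $B$ and $S$ change along the sequence. For each fixed $E$, we apply Lemma~\ref{lem:band} along the indices for which $E\in B$, with $a=1+\delta$, or for which $E\in S$, with $a=1-\delta$. This gives pointwise limits for functions of the form $\mathbf 1_B\langle\sigma\rangle$ and $\mathbf 1_S\langle\sigma\rangle$. If $|\sigma|\le\rho$, these functions are bounded by $\Lambda\sup(\chi/\ell)$ and supported in $[-\Lambda,\Lambda]$, so we may integrate the limits.

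\medskip\noindent\emph{Step 1: upper bound on the amplitude.}
Both $\chi$ and $\e^{-\ii u}\chi$ belong to $\Sch_{1+\delta}$. Lemma~\ref{lem:band}(a) and~\eqref{eq:L1} give $\int_B\langle\nu\rangle=\mu(B)+o(1)$ and $\int_B\langle\e^{-\ii tx}\nu\rangle=o(1)$. As $\nu$ has mass one,
\begin{equation}
   |A_\nu(t)|=\left|\int\langle\e^{-\ii tx}\nu\rangle\right|\le\int_{\R\setminus B}\langle\nu\rangle+o(1)=1-\mu(B)+o(1).
\end{equation}

\medskip\noindent\emph{Step 2: upper bound on the escape probability.}
We have $\e^{\ii u/2}\chi\in\Sch_{(1+\delta)/2}$, so Lemma~\ref{lem:band}(b) gives $\int_B\langle\e^{\ii tx/2}r\mu\rangle=o(1)$. By~\eqref{eq:fr} and $|r|\le(1+|r|^2)/2$,
\begin{equation}
   P\le\int_{\R\setminus B}\langle|r|\mu\rangle+o(1)\le\tfrac12\big(1-\mu(B)\big)+\tfrac12P+o(1).
\end{equation}
Hence $P\le1-\mu(B)+o(1)$. With Step 1 and~\eqref{eq:BS}, this proves~\eqref{eq:upper}.

\medskip\noindent\emph{Step 3: lower bound on the escape probability.}
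Fix $E$ and any subsequence along which $E\in S$. Pass to a further subsequence as in Lemma~\ref{lem:band}(c). Then
\begin{equation}
   [\e^{\ii u/2}\chi,f\mu](E)=\int\e^{\ii u/2}\chi(u)\,(fw)(E+u/t)\,\dd u\ \to\ w(E)\int\e^{\ii u/2}\chi(u)\tilde f(u)\,\dd u .
\end{equation}
On bounded $u$-intervals this follows from the Lebesgue point property. The region $|u|>u_0$ contributes at most $\Lambda\sup_{|u|>u_0}(\chi/\ell)$, which tends to zero as $u_0\to\infty$. By~\eqref{eq:PW} and~\eqref{eq:type}, $\chi\tilde f\in\Sch_{1/2}$, so the limit vanishes. Since the first subsequence was arbitrary, $\mathbf 1_S\langle\e^{\ii tx/2}f\mu\rangle\to0$ pointwise. The computation of Step 2, with $f$ and $S$ in place of $r$ and $B$, now gives $1-P\le1-\mu(S)+o(1)$.

\medskip\noindent\emph{Step 4: lower bound on the amplitude.}
If $I=\R$, set $D=1$ and write $N=f_1^2+f_2^2$ with real $f_1,f_2\in\Pi_m$. If $I=[x_-,x_+]$, set $D=(x-x_-)(x_+-x)$. The Markov--Luk\'acs theorem~\cite{Schmudgen} then gives $N=f_1^2+Dh^2$ with real $f_1\in\Pi_m$ and $h\in\Pi_{m-1}$, and we set $f_2=Dh$. In both cases
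\begin{equation}
   N=f_1^2+f_2^2/D,\qquad f_i\in\Pi_{m+1},\qquad f_i^2\le C_IN\ \text{ on }I,
\end{equation}
where $C_I$ depends only on $I$.

Fix $E$ and any subsequence along which $E\in S$. Then $D(E)>0$, and Lemma~\ref{lem:band}(c) applies to $f_1$ and $f_2$. Along a further subsequence, $N(E+\xi/t)$ converges locally uniformly to $\tilde N=\tilde f_1^2+\tilde f_2^2/D(E)$, and $tE+\vartheta$ converges modulo $2\pi$ to some $\vartheta'$. By~\eqref{eq:N}, $\tilde N(u)\ge1+\cos(u+\vartheta')$ on $\R$. In particular, $\tilde N\ge2$ at the points $u_j=2\pi j-\vartheta'$. By~\eqref{eq:PW} and~\eqref{eq:type}, both $\chi\tilde N$ and $\chi$ belong to $\Sch_1$. Poisson summation therefore gives
\begin{equation}
   \int\chi\tilde N=2\pi\sum_j\chi(u_j)\tilde N(u_j)\ge4\pi\sum_j\chi(u_j)=2 .
\end{equation}
Since $Nw\ge0$ and $E$ is a Lebesgue point, $\liminf\langle N\mu\rangle(E)\ge w(E)\int\chi\tilde N\ge2w(E)$ along this subsequence. Thus $\mathbf 1_S(2w-\langle N\mu\rangle)_+\to0$ pointwise. This function is dominated by $2w$, so
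\begin{equation}
   \int_S\langle N\mu\rangle\ge2\mu(S)-o(1).
\end{equation}
On the complement, \eqref{eq:N} and~\eqref{eq:L1} give $\int_{\R\setminus S}\langle N\mu\rangle\ge1-\mu(S)-o(1)$. Adding the two bounds yields $\int N\,\dd\mu\ge1+\mu(S)-o(1)$. With~\eqref{eq:N}, Step 3, and~\eqref{eq:BS}, this proves~\eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:disk}]
Apply Proposition~\ref{prop:large} with $\varepsilon=\delta/3$. By the Riemann--Lebesgue lemma, we may enlarge $t_0$ so that $|A(t)|\le\delta/3$ for $t\ge t_0$. By Lemma~\ref{lem:input}, we may choose $m_0$ so that $\sup|F_m-\Phi_m|\le\delta/3$ for $m\ge m_0$.

Let $t\ge t_0$. The bounds on $P_m(t/2)$ and the outer inclusion in~\eqref{eq:disk} follow directly. A planar convex set whose support function is at least $\varrho$ in every direction contains the open disk of radius $\varrho$ about the origin. Hence~\eqref{eq:lower} gives the inner inclusion. The bounds on $R_m(t)$ follow from~\eqref{eq:disk}.

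Now let $t\le t_0$. Since $T_m\to\infty$ $\mu$-almost everywhere, $F_m(t_0)\to0$. Thus $r_-<0$ for large $m$, and the lower bounds are trivial. By determinacy and the method of moments, every sequence $\nu_m\in\MM_m$ converges weakly to $\mu$. Hence $\sup_{\nu\in\MM_m}|A_\nu-A|\to0$ uniformly on $[0,t_0]$. Determinacy also implies that polynomials are dense in $L^2(\mu)$, so $P_m(t/2)\to0$ uniformly on $[0,t_0]$. As $r_+\ge\delta$, the upper bounds hold after enlarging $m_0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:capture}]
Here $\mu$ need not be absolutely continuous or determinate. The moment vectors of compactly supported, absolutely continuous probability measures on $I$ form a dense convex subset of the set $\mathcal C$ of Lemma~\ref{lem:dual}. This subset therefore contains the interior of $\mathcal C$. We may thus replace $\mu$ by such a measure without changing $\MM_m$. For fixed $m$ the function $T_m$ is bounded, so $\Phi_m(t)=1$ for large $t$. By~\eqref{eq:lower}, $\liminf_{t\to\infty}R_m(t)\ge1$. The reverse inequality is trivial.
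\end{proof}

\section{Proof of the round-trip bounds} \label{app:finite}

\subsection{The upper bound in Theorem~\ref{thm:finite}}

Let $\nu_1,\nu_2\in\MM_m$ and $\nu=(\nu_1+\nu_2)/2\in\MM_m$. Then $(\nu_1-\nu_2)/2=h\nu$ with $|h|\le1$, and $h\nu$ annihilates $\Pi_{2m}$. Decompose $\e^{-\ii sx}=f_s+r_s$ in $L^2(\nu)$, with $f_s\in\Pi_{m-1}$ and $r_s\perp\Pi_{m-1}$. Then $\|f_s\|\le1$ and $\|r_s\|^2=P_m^\nu(s)=P_m^\nu(-s)$. For every real $s$,
\begin{equation}
   \e^{-\ii tx}=f_sf_{t-s}+f_sr_{t-s}+r_s\e^{-\ii(t-s)x},
\end{equation}
and the first term has zero integral against $h\nu$. Hence $\frac12|A_{\nu_1}(t)-A_{\nu_2}(t)|\le\|r_s\|+\|r_{t-s}\|$. We average over $|s-t/2|\le1/(2\eta)$ and use the Cauchy--Schwarz inequality to obtain
\begin{equation}
   |A_{\nu_1}(t)-A_{\nu_2}(t)|\le4\left(2\eta\int_0^{t/2+1/(2\eta)}P_m^\nu(s)\,\dd s\right)^{1/2}\le4\sqrt{\e^{\eta t+1}Q_m(\eta)} .
\end{equation}
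By Jung's theorem, a planar set of diameter $d$ lies in a closed disk of radius $d/\sqrt3$. The bound follows because $\e<3$.

\subsection{The lower bound in Theorem~\ref{thm:finite}}

The case $t=0$ is trivial, so let $t>0$. Lemma~\ref{lem:dual}, applied to $\pm\cos tx$, gives real $L_\pm\in\Pi_{2m}$ with
\begin{equation}
   L_-\le\cos tx\le L_+\ \text{ on }\R,\qquad\int(L_+-L_-)\,\dd\nu\le2R_m(t)\quad\text{for all }\nu\in\MM_m .
\end{equation}
The polynomial $L_+-L_-$ is nonnegative and not identically zero. Write it as $|h|^2$ on $\R$, where $h\in\Pi_m$ has no zeros in the open upper half-plane. Put $L=(L_++L_-)/2$ and
\begin{equation}
   \Psi(z)=\e^{\ii tz}\,\frac{\cos tz-L(z)}{h(z)^2}.
\end{equation}
On the real axis $|\Psi|\le1/2$ away from the zeros of $h$, so the real singularities are removable. In the closed upper half-plane, $\Psi$ is analytic and grows at most polynomially. The Phragm\'en--Lindel\"of principle gives $|\Psi|\le1/2$ there.

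Let $z=E+\ii\eta$. Using $|\cos tz|\ge\sinh\eta t$ and $2L=(1+L_+)-(1-L_-)$, we find
\begin{equation}
   2\sinh\eta t\le|1+L_+(z)|+|1-L_-(z)|+\e^{\eta t}|h(z)|^2 .
\end{equation}
The polynomials $1+L_+$ and $1-L_-$ are nonnegative on $\R$, and their sum is $2+|h|^2$ there. Multiply by $\varphi_m^\nu(z)$, integrate over $E$, and use~\eqref{eq:plancherel} and~\eqref{eq:growthint}. Taking the supremum over $\nu$ gives
\begin{equation}
   Q_m(\eta)\sinh\eta t\le1+(1+\e^{\eta t})R_m(t).
\end{equation}
Since $\sinh(\eta t)/(1+\e^{\eta t})=(1-\e^{-\eta t})/2$ and $Q_m\le1$, we conclude that
\begin{equation}
   R_m(t)\ge\tfrac12Q_m(\eta)(1-\e^{-\eta t})-\e^{-\eta t}\ge\tfrac12Q_m(\eta)-\tfrac32\e^{-\eta t}.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:cone}}

Fix $\nu\in\MM_m$ and $z=E+\ii\eta$, and write $\varphi_n=\varphi_n^\nu(z)$ for $0\le n\le m$. These numbers are nonincreasing in $n$. They are positive because the support of $\nu$ has at least $m+1$ points. For $j<m$, the recurrence for $p_j$ gives
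\begin{equation}
   b_{j-1}u_{j-1}+(\alpha_j-z)u_j+b_ju_{j+1}=\delta_{j0},\qquad u_{-1}=0 .
\end{equation}
Multiply by $\bar u_j$, take imaginary parts, and sum over $j<n$. By~\eqref{eq:phiu}, the result is $\pi\varphi_n=-b_{n-1}\im(\bar u_{n-1}u_n)$. We also have $\eta|u_j|^2=\pi(\varphi_j-\varphi_{j+1})$. For $1\le n\le m-1$, set $X=\varphi_{n-1}/\varphi_n$ and $Y=\varphi_{n-1}/\varphi_{n+1}$. Then
\begin{equation}
   \frac{\eta^2}{b_{n-1}^2}\le\frac{(\varphi_{n-1}-\varphi_n)(\varphi_n-\varphi_{n+1})}{\varphi_n^2}
   =\frac{(X-1)(Y-X)}{Y}\le\frac{(Y-1)^2}{4Y}=\sinh^2\big(\tfrac12\log Y\big).
\end{equation}
Thus $\varphi_{n+1}\le\varphi_{n-1}\e^{-2\arsinh(\eta/b_{n-1})}$. Multiplying these inequalities gives
\begin{equation}
   \varphi_m^2\le\varphi_m\varphi_{m-1}\le\varphi_0^2\exp\Big(-2\sum_{j<m-1}\arsinh\frac\eta{b_j}\Big).
\end{equation}
Since $\int\varphi_0\,\dd E=1$, Eq.~\eqref{eq:plancherel} yields~\eqref{eq:cone}.

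For the last statement we may take $I=\R$, since this can only increase $R_m$. Given $\delta\in(0,1)$, fix $\eta$ so small that $\arsinh(\eta/b_j)\ge(1-\delta/2)\eta/b_j$ for all $j$. Then~\eqref{eq:finite} and~\eqref{eq:cone} give $R_m(t)\le4\e^{-\delta\eta\tau_{m-1}/4}$ for $t\le(1-\delta)\tau_{m-1}$. This bound tends to zero, and $\tau_{m-1}/\tau_m\to1$.

\begin{thebibliography}{99}
\small

\bibitem{Lanczos} C.~Lanczos, An iteration method for the solution of the eigenvalue problem of linear differential and integral operators, J. Res. Natl. Bur. Stand. \textbf{45}, 255 (1950).

\bibitem{VM} V.~S. Viswanath and G.~M\"uller, \emph{The Recursion Method: Application to Many-Body Dynamics} (Springer, 1994).

\bibitem{MKSI} S.~Matsuura, Y.~Kawamura, J.~Salfi, and S.~Iso, Krylov break times from an inhomogeneous Lieb--Robinson light cone, arXiv:2608.27399 (August 2026; revised version dated December 15, 2026).

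\bibitem{HL} M.~Hochbruck and C.~Lubich, On Krylov subspace approximations to the matrix exponential operator, SIAM J. Numer. Anal. \textbf{34}, 1911 (1997).

\bibitem{Ruffinelli} J.~M. Ruffinelli, E.~M. Fortes, D.~A. Wisniacki, and M.~Larocca, Phys. Rev. A \textbf{106}, 042423 (2022).

\bibitem{QKL} S.~Matsuura, Y.~Kawamura, J.~Salfi, and S.~Iso, Quantum Krylov learning, arXiv:2610.00537.

\bibitem{MMCM} P.~Martinez-Azcona, M.~Meyer-M\"olleringhof, A.~del Campo, and A.~S. Matsoukas-Roubeas, On information propagation in Krylov subspaces, arXiv:2610.03883.

\bibitem{Pinna} G.~Pinna, O.~Lunt, and C.~von Keyserlingk, Approximation theory for Green's functions via the Lanczos algorithm, arXiv:2505.00089.

\bibitem{Lunt} O.~Lunt, T.~Kriecherbauer, K.~T.-R. McLaughlin, and C.~von Keyserlingk, Emergent random matrix universality in quantum operator dynamics, arXiv:2504.18311.

\bibitem{Akhiezer} N.~I. Akhiezer, \emph{The Classical Moment Problem and Some Related Questions in Analysis} (Oliver and Boyd, 1965).

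\bibitem{PlatzGordon} O.~Platz and R.~G. Gordon, Rigorous bounds for time-dependent correlation functions, Phys. Rev. Lett. \textbf{30}, 264 (1973).

\bibitem{Andrews} M.~Andrews, Bounds to unitary evolution, Phys. Rev. A \textbf{75}, 062112 (2007).

\bibitem{Isii} K.~Isii, On sharpness of Tchebycheff-type inequalities, Ann. Inst. Statist. Math. \textbf{14}, 185 (1962).

\bibitem{Vaaler} J.~D. Vaaler, Some extremal functions in Fourier analysis, Bull. Amer. Math. Soc. \textbf{12}, 183 (1985).

\bibitem{KKL} R.~Killip, A.~Kiselev, and Y.~Last, Dynamical upper bounds on wavepacket spreading, Amer. J. Math. \textbf{125}, 1165 (2003).

\bibitem{Lubinsky} D.~S. Lubinsky, Universality limits in the bulk for arbitrary measures on compact sets, J. Anal. Math. \textbf{106}, 373 (2008).

\bibitem{ELS} B.~Eichinger, M.~Luki\'c, and B.~Simanek, An approach to universality using Weyl $m$-functions, arXiv:2108.01629.

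\bibitem{Schmudgen} K.~Schm\"udgen, \emph{The Moment Problem} (Springer, 2017).

\bibitem{JM} J.~Janas and M.~Moszy\'nski, Spectral properties of Jacobi matrices by asymptotic analysis, J. Approx. Theory \textbf{120}, 309 (2003).

\bibitem{ST} G.~\'Swiderski and B.~Trojan, Asymptotic behaviour of Christoffel--Darboux kernel via three-term recurrence relation I, Constr. Approx. \textbf{54}, 49 (2021). Theorem numbers refer to arXiv:1909.09107.

\bibitem{Simon} B.~Simon, Weak convergence of CD kernels and applications, Duke Math. J. \textbf{146}, 305 (2009). Theorem numbers refer to arXiv:0707.2578.

\bibitem{Parker} D.~E. Parker, X.~Cao, A.~Avdoshkin, T.~Scaffidi, and E.~Altman, A universal operator growth hypothesis, Phys. Rev. X \textbf{9}, 041017 (2019).

\end{thebibliography}

\end{document}
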